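\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,mathtools,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\tU}{\widetilde{\mathbf U}}
\newcommand{\tV}{\widetilde{\mathbf V}}
\newcommand{\tS}{\widetilde{\bm\Sigma}}
\newcommand{\hU}{\widehat{\mathbf U}}
\newcommand{\hV}{\widehat{\mathbf V}}
\newcommand{\tu}{\widetilde{\mathbf u}}
\newcommand{\tsig}{\widetilde\sigma}
\newcommand{\cP}{\bm{\mathcal P}}
\newcommand{\eps}{\varepsilon_{\mathrm{svd}}}

\title{A short proof of the residual bound for deflated\\
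symmetric quasi-definite linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du and Fan [arXiv:2601.07455] deflate symmetric quasi-definite linear systems
with approximate elliptic singular vectors, computed by a restarted generalized
Saunders--Simon--Yip process. Their main theorem bounds the residual of the
original system by the residual of the deflated system plus a term proportional
to the tolerance of these vectors. We give a short proof, in which both
residuals are read off from one block two-by-two matrix. Like the original
proof, it assumes exact arithmetic. It also lowers a factor $\sqrt2$ in the
bound to $1$, and an example shows that no smaller factor is valid for all
solutions of the deflated system.

\medskip\noindent
\textbf{Keywords.} Symmetric quasi-definite linear systems, TriCG, deflation,
residual bound
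\end{abstract}

\section{Introduction}

This note concerns the symmetric quasi-definite (SQD) system
\begin{equation}\label{eq:system}
    \mb K\mat{\mb x\\ \mb y}=\mb f,\qquad
    \mb K=\mat{\mb M&\mb A\\ \mb A^\top&-\mb N},\qquad
    \mb f=\mat{\mb b\\ \mb c},
\end{equation}
with $\mb A\in\mathbb R^{m\times n}$ and with symmetric positive definite (SPD)
blocks $\mb M$ and $\mb N$. Its natural norms are those induced by
$\mb H=\diag(\mb M,\mb N)$ and by $\mb H^{-1}$. Background and applications can
be found in \cite{OA}.

Montoison and Orban \cite{MO} derived the TriCG method for \eqref{eq:system}
from a generalized form of the Saunders--Simon--Yip process \cite{SSY},
abbreviated gSSY. Du and Fan \cite{DF2} bounded its error in terms of the
elliptic singular values of $\mb A$, which are the singular values of
$\mb M^{-1/2}\mb A\mb N^{-1/2}$. Deflation is a standard way to remove the part
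of a spectrum that delays convergence; see Gaul et al.\ \cite{GGLN} for a
general framework. Dumitrasc, Kruse, and R\"ude \cite{DKR} applied it to the
off-diagonal block of a saddle point matrix.

Du and Fan \cite{DF} did the same for SQD systems. Their gSSY process with
deflated restarting, gSSY-DR$(p,k)$, returns approximate elliptic singular
values $\tsig_1\ge\dots\ge\tsig_k\ge0$ and vectors
$\tU\in\mathbb R^{m\times k}$, $\tV\in\mathbb R^{n\times k}$ that meet a
tolerance $\eps$. Put
\begin{equation}\label{eq:projector}
    \mb Z=\diag(\tU,\tV),\qquad \cP=\mb I-\mb H\mb Z\mb Z^\top .
\end{equation}
An approximate solution $\tu$ of the deflated system $\cP\mb K\tu=\cP\mb f$ is
turned into an approximate solution of \eqref{eq:system} by
\begin{equation}\label{eq:correction}
    \mb u=\mb Z(\mb Z^\top\mb K\mb Z)^{-1}\mb Z^\top\mb f+\cP^\top\tu .
\end{equation}
The main theoretical result of their paper, \cite[Theorem~5]{DF}, justifies this
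use of inexact vectors:
\begin{equation}\label{eq:DF}
    \norm{\mb f-\mb K\mb u}_{\mb H^{-1}}\le
    \norm{\cP(\mb f-\mb K\tu)}_{\mb H^{-1}}
    +\eps\sqrt k\,\Bigl((1+\tsig_k^2)^{-1/2}\norm{\mb f}_{\mb H^{-1}}
    +\sqrt2\,\norm{\tu}_{\mb H}\Bigr).
\end{equation}
(There, $\norm{\tu}_{\mb H}$ is written as $\norm{\mb H\tu}_{\mb H^{-1}}$.) Their
proof, the only one we know of, perturbs the projector identities that hold for
exact vectors and estimates each resulting error matrix in a weighted norm.

We instead complete $\mb Z$ to an $\mb H$-orthonormal basis. In that basis the
deflated system is the second block row of \eqref{eq:system}, and
\eqref{eq:correction} only overwrites the first block of $\tu$. Subtracting the
two residuals then gives \eqref{eq:DF}, with $1$ in place of $\sqrt2$. The change
of basis is a classical device in the study of Ritz vectors; see Davis and Kahan
\cite{DK}, Parlett \cite[Chapter~11]{Parlett}, and Nakatsukasa
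\cite[(2.1) and (3.1)]{Nak}. Our contribution is to apply it to \eqref{eq:DF}.
The proofs below use only elementary linear algebra.

The plan of the note is the following. Section~\ref{sec:gssy} recalls gSSY-DR
and verifies the properties of its output from which the proof in \cite{DF} also
starts. Section~\ref{sec:bound} contains the new proof, and
Section~\ref{sec:sharp} shows that the factor $1$ cannot be lowered.
Section~\ref{sec:end} concludes.

\emph{Notation}. The symbol $\norm{\cdot}$ stands for the Euclidean or spectral
norm, and $\norm{\mb g}_{\mb S}=(\mb g^\top\mb S\mb g)^{1/2}$ for SPD $\mb S$. A
matrix $\mb X$ is $\mb S$-orthonormal if $\mb X^\top\mb S\mb X=\mb I$. We write
$\mb e_i$ for the $i$th coordinate vector and $\mb 1$ for the vector of ones.
Arithmetic is exact throughout.

\section{The gSSY process with deflated restarting}\label{sec:gssy}

We need only two properties of the output $\tU$, $\tV$,
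$\tS=\diag(\tsig_1,\dots,\tsig_k)$ of gSSY-DR$(p,k)$:
\begin{subequations}\label{eq:ritz}
\begin{gather}
    \tU^\top\mb M\tU=\tV^\top\mb N\tV=\mb I_k,\qquad \tU^\top\mb A\tV=\tS,
    \label{eq:ritz-a}\\
    \norm{(\mb A\tV-\mb M\tU\tS)\mb e_i}_{\mb M^{-1}}\le\eps,\quad
    \norm{(\mb A^\top\tU-\mb N\tV\tS)\mb e_i}_{\mb N^{-1}}\le\eps,\quad
    1\le i\le k. \label{eq:ritz-b}
\end{gather}
\end{subequations}
They are contained in the derivation of the process in \cite[Section~4]{DF}. To
be self-contained, we recall the process and check them, by the usual argument
for restarted Krylov decompositions \cite{BR,Stewart}.

Let $1\le k<p$. The process maintains an $\mb M$-orthonormal matrix
$\mb U_{j+1}=\mat{\mb U_j&\mb u_{j+1}}$, an $\mb N$-orthonormal matrix
$\mb V_{j+1}=\mat{\mb V_j&\mb v_{j+1}}$, a matrix
$\mb T_j\in\mathbb R^{j\times j}$, and vectors $\mb s,\mb t\in\mathbb R^j$ with
\begin{equation}\label{eq:invariant}
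    \mb A\mb V_j=\mb M\mb U_j\mb T_j+\mb M\mb u_{j+1}\mb s^\top,\qquad
    \mb A^\top\mb U_j=\mb N\mb V_j\mb T_j^\top+\mb N\mb v_{j+1}\mb t^\top .
\end{equation}
It starts at $j=0$ from $\beta_1\mb M\mb u_1=\mb b$ and
$\gamma_1\mb N\mb v_1=\mb c$. The scalars $\beta_i,\gamma_i>0$ normalize the new
vectors; as in \cite{DF}, we consider runs that reach the stopping criterion
without breakdown. There are two kinds of step.

\emph{Expansion} ($j<p$). With $\alpha=\mb u_{j+1}^\top\mb A\mb v_{j+1}$, set
\begin{align*}
    \beta_{j+2}\mb M\mb u_{j+2}
        &=\mb A\mb v_{j+1}-\mb M\mb U_j\mb t-\alpha\mb M\mb u_{j+1},\\
    \gamma_{j+2}\mb N\mb v_{j+2}
        &=\mb A^\top\mb u_{j+1}-\mb N\mb V_j\mb s-\alpha\mb N\mb v_{j+1}.
\end{align*}
By \eqref{eq:invariant}, $\mb t=\mb U_j^\top\mb A\mb v_{j+1}$ and
$\mb s=\mb V_j^\top\mb A^\top\mb u_{j+1}$. Hence these are Gram--Schmidt steps,
orthonormality is preserved, and reorthogonalization has no effect. Appending the
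two equations to \eqref{eq:invariant} gives \eqref{eq:invariant} for $j+1$, with
\[
    \mb T_{j+1}=\mat{\mb T_j&\mb t\\ \mb s^\top&\alpha},\qquad
    \mb s\leftarrow\beta_{j+2}\mb e_{j+1},\qquad
    \mb t\leftarrow\gamma_{j+2}\mb e_{j+1}.
\]

\emph{Compression} ($j=p$). Take the $k$ desired singular triplets of $\mb T_p$,
normally the largest, so that $\mb T_p\hV=\hU\tS$ and $\mb T_p^\top\hU=\hV\tS$.
Then $\tU=\mb U_p\hU$ and $\tV=\mb V_p\hV$ inherit orthonormality, as well as
orthogonality to $\mb u_{p+1}$ and $\mb v_{p+1}$, in the respective inner
products. Multiplying the equations \eqref{eq:invariant} by $\hV$ and $\hU$, and
updating $\mb s\leftarrow\hV^\top\mb s$ and $\mb t\leftarrow\hU^\top\mb t$, gives
\begin{equation}\label{eq:compressed}
    \mb A\tV=\mb M\tU\tS+\mb M\mb u_{p+1}\mb s^\top,\qquad
    \mb A^\top\tU=\mb N\tV\tS+\mb N\mb v_{p+1}\mb t^\top .
\end{equation}
This has the form \eqref{eq:invariant} with $j=k$. The process stops if all
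entries of $\mb s=\beta_{p+1}\hV^\top\mb e_p$ and
$\mb t=\gamma_{p+1}\hU^\top\mb e_p$ have modulus at most $\eps$, which is the
criterion \cite[(4.4)]{DF}. Otherwise it resumes expansion from
\eqref{eq:compressed}.

Multiplying the first equation in \eqref{eq:compressed} by $\tU^\top$ completes
\eqref{eq:ritz-a}. The two norms in \eqref{eq:ritz-b} equal $|s_i|$ and $|t_i|$,
so \eqref{eq:ritz-b} is the stopping criterion itself.

\section{Deflation with approximate elliptic singular vectors}\label{sec:bound}

The next theorem bounds the distance between the two residuals. By the triangle
inequality it implies \eqref{eq:DF}, with $\sqrt2$ replaced by $1$.

\begin{theorem}\label{thm:main}
Let $\tU$, $\tV$, and $\tsig_1\ge\dots\ge\tsig_k\ge0$ satisfy \eqref{eq:ritz},
as the output of {\rm gSSY-DR}$(p,k)$ does, and define $\mb Z$ and $\cP$ by
\eqref{eq:projector}. Then $\mb Z^\top\mb K\mb Z$ is nonsingular, and for all
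$\mb f,\tu\in\mathbb R^{m+n}$ the vector $\mb u$ in \eqref{eq:correction}
satisfies
\[
    \norm{(\mb f-\mb K\mb u)-\cP(\mb f-\mb K\tu)}_{\mb H^{-1}}\le
    \eps\sqrt k\,\Bigl((1+\tsig_k^2)^{-1/2}\norm{\mb f}_{\mb H^{-1}}
    +\norm{\tu}_{\mb H}\Bigr).
\]
\end{theorem}

\begin{proof}
Choose an $\mb M$-orthonormal basis $\mat{\tU&\mb U_\perp}$ of $\mathbb R^m$ and
an $\mb N$-orthonormal basis $\mat{\tV&\mb V_\perp}$ of $\mathbb R^n$. Put
$\mb Y=\diag(\mb U_\perp,\mb V_\perp)$. Then $\mb X=\mat{\mb Z&\mb Y}$ is square
and $\mb H$-orthonormal, so
\[
    \norm{\mb X\mb w}_{\mb H}=\norm{\mb w},\qquad
    \norm{\mb g}_{\mb H^{-1}}=\norm{\mb X^\top\mb g},\qquad
    \cP^\top\mb X=\mat{\mb 0&\mb Y}
\]
for all $\mb w$ and $\mb g$. Write
\[
    \mb X^\top\mb K\mb X=\mat{\mb L&\mb E^\top\\ \mb E&\mb C},\qquad
    \mb X^\top\mb f=\mat{\mb f_1\\ \mb f_2},\qquad
    \tu=\mb Z\mb w_1+\mb Y\mb w_2 .
\]
By \eqref{eq:ritz-a},
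\[
    \mb L=\mat{\mb I&\tS\\ \tS&-\mb I},\qquad
    \mb E=\mat{\mb 0&\mb U_\perp^\top\mb A\tV\\
               \mb V_\perp^\top\mb A^\top\tU&\mb 0}.
\]
Since $\mb L^2=\diag(\mb I+\tS^2,\mb I+\tS^2)$, the matrix
$\mb L=\mb Z^\top\mb K\mb Z$ is nonsingular and
$\norm{\mb L^{-1}}=(1+\tsig_k^2)^{-1/2}$. The $k$ columns of
$\mb U_\perp^\top\mb A\tV=\mb U_\perp^\top(\mb A\tV-\mb M\tU\tS)$ have norm at
most $\eps$, by \eqref{eq:ritz-b} and
$\norm{\mb U_\perp^\top\mb g}\le\norm{\mb g}_{\mb M^{-1}}$. The same holds for
$\mb V_\perp^\top\mb A^\top\tU$. As $\norm{\mb E}$ is the larger of the norms of
these two blocks, $\norm{\mb E}\le\eps\sqrt k$.

Now \eqref{eq:correction} reads $\mb u=\mb Z\mb L^{-1}\mb f_1+\mb Y\mb w_2$, and
therefore
\begin{equation}\label{eq:key}
    \mb X^\top(\mb f-\mb K\mb u)
    =\mat{\mb 0\\ \mb f_2-\mb E\mb w_1-\mb C\mb w_2}
    -\mat{\mb 0\\ \mb E\mb L^{-1}\mb f_1}
    +\mat{-\mb E^\top\mb w_2\\ \mb E\mb w_1},
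\end{equation}
where we have subtracted and added $\mb E\mb w_1$. The first vector on the right
is $\mb X^\top\cP(\mb f-\mb K\tu)$. The second has norm at most
$\norm{\mb E}\,\norm{\mb L^{-1}}\,\norm{\mb f}_{\mb H^{-1}}$. The third has norm
at most
$\norm{\mb E}(\norm{\mb w_2}^2+\norm{\mb w_1}^2)^{1/2}
=\norm{\mb E}\,\norm{\tu}_{\mb H}$.
\end{proof}

\begin{remark}
The three vectors in \eqref{eq:key} are the coordinates of the three terms
reached at the end of the proof in \cite{DF}, and our estimates of $\mb L^{-1}$
and $\mb E$ have direct counterparts there. What is no longer needed is the
derivation of the perturbed projector identities, together with the separate
weighted estimates of their error matrices. The third vector represents
$(\cP\mb K-\mb K\cP^\top)\tu$. The estimate in \cite{DF} uses that the two parts
of this operator have orthogonal ranges. In \eqref{eq:key} one sees that they
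also act on orthogonal components of $\tu$, and this removes the factor $\sqrt2$.
\end{remark}

\begin{remark}
Exact elliptic singular triplets satisfy \eqref{eq:ritz} with $\eps=0$.
Theorem~\ref{thm:main} then gives $\mb f-\mb K\mb u=\cP(\mb f-\mb K\tu)$, so it
also contains \cite[Theorem~1]{DF} and the residual identity of
\cite[Proposition~2]{DF}.
\end{remark}

\section{Sharpness of the improved factor}\label{sec:sharp}

The proof of \eqref{eq:DF} is complete. We add an example showing that the
factor $1$ is optimal, even for vectors produced by gSSY-DR from the right-hand
side of \eqref{eq:system}. It uses the standard construction of a Jacobi matrix
from spectral data \cite{dBG}.

\begin{proposition}\label{prop:sharp}
Let $1\le k<p$ and $0\le\theta<1$. There are a system \eqref{eq:system} and a
tolerance $\eps>0$ for which {\rm gSSY-DR}$(p,k)$ stops after one cycle, and for
which \eqref{eq:DF} with $\theta$ in place of $\sqrt2$ fails for some exact
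solution $\tu$ of the deflated system.
\end{proposition}

\begin{proof}
Choose $\eps>0$ so small that $\eta=\eps\sqrt k$ satisfies
$\theta\sqrt{1+\eta^2}<1$. Let
\[
    \mb M=\mb N=\mb I_{p+1},\qquad
    \mb A=\mat{\mb D&\eps\mb 1\\ \eps\mb 1^\top&0},\qquad
    \mb D=\diag(p,p-1,\dots,1).
\]
The vectors $\mb 1,\mb D\mb 1,\dots,\mb D^{p-1}\mb 1$ form a nonsingular
Vandermonde matrix. Orthonormalize them and reverse the order of the result. This
gives an orthogonal matrix $\mb G$ such that $\mb G\mb e_p=\mb 1/\sqrt p$ and
$\mb G^\top\mb D\mb G$ is tridiagonal with positive off-diagonal entries. For
$\mb W=\diag(\mb G,1)$, the matrix $\mb W^\top\mb A\mb W$ has the same form,
because $\mb G^\top\mb 1=\sqrt p\,\mb e_p$.

Take $\mb b=\mb c=\mb W\mb e_1$. The expansion steps are then Lanczos steps for
$\mb A$, and they produce $\mb U_{p+1}=\mb V_{p+1}=\mb W$ and
$\mb T_p=\mb G^\top\mb D\mb G$. Up to column signs, compression to the $k$ largest
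triplets gives $\tU=\tV=\mat{\mb e_1&\cdots&\mb e_k}$ and
$\mb s=\mb t=\eps\mb 1$. The process therefore stops, and $\norm{\mb E}=\eta$ in
the notation of the previous proof.

With $\mb B=\mb U_\perp^\top\mb A\mb V_\perp$ we have
\[
    \mb C=\mat{\mb I&\mb B\\ \mb B^\top&-\mb I},\qquad
    \mb C^2=\diag(\mb I+\mb B\mb B^\top,\mb I+\mb B^\top\mb B),
\]
so $\mb C$ is nonsingular and $\norm{\mb C^{-1}}\le1$. Pick a unit vector $\mb g$
with $\norm{\mb E\mb g}=\eta$. For $\tau>0$, define $\tu$ by $\mb w_1=\tau\mb g$
and $\mb w_2=\mb C^{-1}(\mb f_2-\tau\mb E\mb g)$. The deflated residual vanishes.
As $\tau\to\infty$, the second block of \eqref{eq:key} and the definition of
$\tu$ give
\[
    \norm{\mb f-\mb K\mb u}_{\mb H^{-1}}\ge\tau\eta-O(1),\qquad
    \norm{\tu}_{\mb H}\le\tau\sqrt{1+\eta^2}+O(1).
\]
If the bound with factor $\theta$ held for every $\tau$, we would obtain
$\eta\le\theta\eta\sqrt{1+\eta^2}$, contrary to the choice of $\eps$.
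\end{proof}

\section{Concluding remarks and future work}\label{sec:end}

The residual bound of Du and Fan follows from the single identity
\eqref{eq:key}. It holds with factor $1$ for all triplets that satisfy
\eqref{eq:ritz}, however they are computed. The solutions used in
Proposition~\ref{prop:sharp} have a large component in the deflation space, so
better bounds may hold for the iterates of a particular solver. Such bounds, and
the effect of rounding errors on \eqref{eq:ritz}, are not treated here.

\end{document}
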